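# Learning High-Dimensional Poisson Multinomial Distributions in Time $\exp(\tilde O(\sqrt n))$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Poisson multinomial distribution (PMD) is the law of the histogram of $n$ independent, differently distributed choices among $k$ bins. PMDs can be learned efficiently for fixed $k$, but known algorithms need exponential time once $k$ is comparable to $n$. We show that exponential time is unnecessary. Every PMD can be learned to total variation error $\varepsilon$ in time $\exp(O(\sqrt n\log^2(nk)+\log(1/\varepsilon)\log(nk)))$, with no assumption of separation, genericity or added noise. For $n=O(k)$ and inverse polynomial $\varepsilon$, this lowers the running time from $2^{O(k)}$ to $2^{O(\sqrt k\log^2k)}$. The algorithm identifies every summand that carries a noticeable share of some bin and replaces the others by their average. It then corrects the resulting model by a regression in a space of subexponential dimension. We also construct two nearly singular PMDs with identical moments up to degree $\Omega(\sqrt n)$. Whether polynomial time is possible remains open.

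## I. INTRODUCTION

Many data sets record how often each option was chosen, but not who chose it. If the individuals act independently, each with its own probabilities, the vector of counts follows a Poisson multinomial distribution (PMD). These distributions describe the aggregate play in anonymous games [1] and underlie lower bounds in property testing [2]. Learning them from samples is a basic problem of unsupervised learning, starting with the case of two bins [3].

However, the problem is understood computationally only when the number of bins $k$ is small. Daskalakis, Kamath and Tzamos [4] showed that $\mathrm{poly}(k/\varepsilon)$ samples suffice, using an algorithm whose running time is exponential in $k$ and $1/\varepsilon$. Diakonikolas, Kane and Stewart [5] obtained time $O(k^{6k}\log^{3k}(k/\varepsilon)/\varepsilon^2)\log n$, where $n$ is the number of individuals. Daskalakis, De, Kamath and Tzamos [6] independently obtained time $(k/\varepsilon)^{O(k^2)}$, and asked whether $\mathrm{poly}(k,1/\varepsilon)$ is possible. For $n=k$, none of these bounds improves on tabulating all $2^{\Theta(k)}$ possible histograms. To our knowledge, no subexponential worst-case algorithm was known in this regime.

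The parameters of a PMD are badly conditioned, so one cannot expect to recover all of them. A classical alternative is to expand the PMD around the multinomial distribution with averaged probabilities, as in the work of Roos [7]. Han and Niles-Weed [8] control this expansion in $\chi^2$-divergence through the spectrum of a Gram matrix. Averaging alone does not suffice for our purpose, since the divergence can be exponential in $n$.

In this work we show that recovery and averaging complement each other. An individual that accounts for a $1/s$ share of some bin can be recovered in time $\exp(\tilde O(s))$. The remaining individuals have a Gram matrix of trace $O(n/s)$, and the error of averaging them lies essentially in an explicit space of dimension $\exp(\tilde O(n/s))$. The two costs balance at $s=\sqrt n$.

We use four existing tools. These are the permanent estimate of [8], the reconstruction of vectors from nearby random projections [9], least-squares estimation of density ratios [10], and the approximation algorithm for the permanent [11].

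Our contributions are: (i) we show that moments of degree $\Omega(\sqrt n)$ can fail to determine a PMD, even approximately; (ii) we construct a reference model and a feature space of subexponential dimension that approximately contains the likelihood ratio; and (iii) we obtain a learning algorithm for all PMDs whose running time is subexponential in $k$ whenever $n\le k^{2-c}$ for a constant $c>0$. This falls short of the polynomial bound asked for in [6]. We begin with an example that shows what a worst-case algorithm has to cope with.

## II. RING SCENARIO

Arrange $k$ bins in a ring. Between any two neighbouring bins place $r$ agents, each of which sends one ball to the left or to the right. Shifting the mean flow on every link by half a ball can be invisible to low-degree moments, although it changes the distribution almost completely.

**Proposition 1.** *For every $r\ge1$, there are two PMDs with $k=60r$ bins and $n=60r^2$ agents whose moments agree up to total degree $2r=\sqrt{n/15}$, and whose total variation distance is at least $0.9$.*

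*Proof.* Let $N=2r+1$ and $\sigma\in\{0,1\}$. Let $Y$ be a $\mathrm{Bin}(N,1/2)$ variable conditioned on $Y\equiv\sigma \pmod 2$. The generating polynomial of $(Y-\sigma)/2$ has degree $r$, and at $z=w^2$ it is proportional to
$$w^{-\sigma}\big((1+w)^N+(-1)^\sigma(1-w)^N\big).$$
A zero requires $|1+w|=|1-w|$, so all roots $z$ are real and negative. Hence $(Y-\sigma)/2$ is a sum of $r$ independent Bernoulli variables.

For each $a\in\mathbb Z_k$, take $r$ agents that choose bin $a+1$ with these success probabilities, and bin $a$ otherwise. With independent copies $Y_a$ of $Y$, the counts are
$$X_a=r+(Y_{a-1}-Y_a)/2 .$$
We have $\sum_y(-1)^y\binom Ny y^j=0$ for $j<N$. The first $2r$ moments of $Y$ therefore equal those of $\mathrm{Bin}(N,1/2)$ for both values of $\sigma$. This proves the claim about moments.

Up to a constant independent of $\sigma$, the statistic $\sum_a aX_a$ is congruent modulo $k$ to $\sum_a(Y_a-\sigma)/2$. This sum has mean $kN/4-\sigma k/2$ and variance $kN/16$. By Chebyshev's inequality, it lies at distance less than $k/4$ from its mean with probability at least $1-N/k$. The two resulting arcs modulo $k$ are disjoint, so the total variation distance is at least $1-2N/k\ge0.9$. ∎

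Thus no learner that relies only on moments of degree $o(\sqrt n)$ can succeed in the worst case, even if it knows them exactly. This is consistent with the moment matching lemma of [5], which concerns moments of unobserved subgroups of agents.

## III. POISSON MULTINOMIAL LEARNING

In this section, we state the learning problem and describe the explicit models against which the unknown distribution will be compared.

**Notation.** *We assume $n,k\ge2$ and write $\kappa=nk$ and $\delta=\kappa^{-10}$. The standard basis of $\mathbb R^k$ is $(e_a)$. Quotients and square roots of vectors are taken entrywise. The norm $\|\cdot\|$ is the Euclidean norm for vectors and tensors, and the operator norm for matrices. For $z\in[k]^n$, let $\operatorname{hist}(z)=\sum_i e_{z_i}$. Running times count samples and real arithmetic operations. Root finding, eigendecomposition and convex quadratic minimization are used as standard subroutines. All implied constants are absolute.*

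### A. Population Model

Agent $i\in[n]$ chooses a bin $Z_i\sim p_i$, independently of the other agents. The probability vectors $p_i\in\mathbb R^k$ are unknown and arbitrary. The learner receives independent copies of $X=\operatorname{hist}(Z)$, whose law we denote by $P$. Define
$$\lambda=\sum_ip_i=\mathbb E[X],\qquad C=\sum_ip_ip_i^\top=\operatorname{diag}(\lambda)-\operatorname{Cov}(X).$$

**Definition 1 (Learning).** An algorithm learns $P$ to error $\varepsilon$ if, with probability at least $0.9$, it outputs

- a sampler whose law is within total variation distance $\varepsilon$ of $P$, and
- a deterministic evaluator $E$ with $\sum_x|E(x)-P(x)|\le\varepsilon$.

A time bound applies to the algorithm and to each call of the sampler or evaluator.

The algorithm takes one parameter.

**Assumption 1 (Resolution).** The integer $s\in[n]$ satisfies $\sum_a\min\{1,\lambda_a/s\}\le s$.

**Remark.** *This does not restrict $P$. Since $\sum_a\lambda_a=n$, the choice $s=\min\{\lceil\sqrt n\rceil,k\}$ is always valid. Smaller values are available when most of the mass lies in few bins.*

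### B. Reference Model

A reference model is a known product distribution $Q=q_1\otimes\dots\otimes q_n$ on $[k]^n$ with all $q_i(a)\ge\delta/2$. Let $R$ be the law of $\operatorname{hist}(z)$ for $z\sim Q$. Let $Q(\cdot\mid x)$ be the conditional law of $z$ given $\operatorname{hist}(z)=x$.

We use the theorem of Jerrum, Sinclair and Vigoda [11]. The permanent of an $n\times n$ matrix with entries in $[\delta/2,1]$ can be approximated within a factor $1\pm\eta$, with failure probability $\gamma$, in time $\mathrm{poly}(n,\log(1/\delta),1/\eta,\log(1/\gamma))$.

**Proposition 2.** *Given a histogram $x$, one can*

*(i) approximate $R(x)$ within a factor $1\pm\eta$, with failure probability $\gamma$, in time $\mathrm{poly}(\kappa,1/\eta,\log(1/\gamma))$;*

*(ii) sample from $Q(\cdot\mid x)$ within total variation distance $\gamma$ in time $\mathrm{poly}(\kappa,1/\gamma)$.*

*Proof.* List the balls of $x$ as $b_1,\dots,b_n\in[k]$. Then $R(x)=\operatorname{per}(q_i(b_j))/\prod_ax_a!$, which gives (i). For (ii), use the usual reduction from sampling to counting [12] and draw $z_1,\dots,z_n$ in turn. Each conditional probability is, up to a known factor, a ratio of such permanents. It suffices to approximate these with relative error $O(\gamma/n)$ and failure probability $O(\gamma/\kappa)$. ∎

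## IV. RECOVERY OF DOMINANT AGENTS

We first show that the large values of a nonnegative linear projection of the agents can be estimated accurately.

**Lemma 1.** *Let $v\in[0,k+1]^k$ and $y_i=\langle v,p_i\rangle$, and suppose that $\sum_iy_i\le2$. Let $y_{(1)}\ge\dots\ge y_{(n)}$ be the sorted values. In time $\exp(O(s\log^2\kappa))$, and with failure probability at most $\delta$, one can compute numbers $\tilde y_1,\dots,\tilde y_n$ with*
$$\big|\tilde y_j-\max\{y_{(j)},1/s\}\big|\le\delta^5\quad\text{for all }j .$$

*Proof.* Let $\mathsf e_j$ be the $j$-th elementary symmetric polynomial, and consider
$$G(t)=\prod_i(1-ty_i)=\sum_j(-t)^j\,\mathsf e_j(y).$$
By independence, $\mathsf e_j(y)=\mathbb E[\mathsf e_j(v_{Z_1},\dots,v_{Z_n})]$. The variable inside the expectation is an efficiently computable function of $X$ with values in $[0,(2\kappa)^j]$. Moreover, $\mathsf e_j(y)\le2^j/j!$.

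Put $\alpha=\delta^5/(3n)$ and $\beta=(\alpha/11)^{4s}$. For $L=\lceil\max\{4es,\log_2(3/\beta)\}\rceil=O(s\log\kappa)$, we have
$$\sum_{j>L}(2s)^j/j!\le2^{-L}\le\beta/3 .$$
Estimate $\mathsf e_1(y),\dots,\mathsf e_L(y)$ to accuracy $\beta/(3Ls^L)$. By Hoeffding's inequality, $\exp(O(s\log^2\kappa))$ samples achieve this with failure probability at most $\delta$. We obtain a polynomial $\hat G$ with $\hat G(0)=1$ and $|\hat G-G|<\beta$ on the complex disc $|t|\le s$. Let $\hat y_1\ge\hat y_2\ge\cdots$ be the reciprocals of the moduli of its roots, padded with zeros. Output $\tilde y_j=\max\{\hat y_j,1/s\}$.

Consider any $\tau>1/s$ at distance at least $\alpha$ from all $y_i$. On the circle $|t|=1/\tau$, we have $|1-ty_i|\ge|1-y_i/\tau|$. There are two kinds of factors.

- If $y_i\le\tau/2$, the factor is at least $e^{-2y_i/\tau}$. The product of these factors is at least $e^{-4s}$.
- Fewer than $4s$ indices have $y_i>\tau/2$. If one exists, then $\tau<4$, so each such factor is at least $\alpha/4$.

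Hence $|G|\ge(\alpha/(4e))^{4s}\ge\beta$ on the circle. Rouché's theorem gives
$$\#\{j:\hat y_j>\tau\}=\#\{i:y_i>\tau\}. \tag{1}$$
If $\tilde y_j$ and $\max\{y_{(j)},1/s\}$ differed by more than $2n\alpha$, some such $\tau$ would lie strictly between them, contradicting (1). Finally, $2n\alpha<\delta^5$. ∎

To pass from projections to whole vectors, we compare nearby projections in a random direction, as in [9]. A randomly shifted grid then prevents an agent found through several bins from being counted more than once.

**Theorem 1.** *Under Assumption 1, in time $\exp(O(s\log^2\kappa))$ one can compute an empirical mean $\hat\lambda$, a symmetric matrix $\hat C$ and probability vectors $\hat p_1,\dots,\hat p_h$. With probability at least $0.99$, we have $h\le n$ and, after renumbering the agents,*

*(i) $\hat\lambda$, $\hat C$ and $\hat p_1,\dots,\hat p_h$ are entrywise within $\delta$ of $\lambda$, $C$ and $p_1,\dots,p_h$;*

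*(ii) $\sum_a\max_{i>h}p_i(a)\le12s$, where an empty maximum is zero.*

*Proof.* The estimates $\hat\lambda$ and $\hat C$ require $\mathrm{poly}(\kappa)$ samples for failure probability $\delta$. Put $w_a=\hat\lambda_a+1/k$, so that
$$\max\{\lambda_a,1/k\}\le w_a\le\lambda_a+2/k .$$
Draw $g$ uniformly from $[0,1]^k$. Apply Lemma 1, with fresh samples, to all of the vectors
$$v^a=\frac{e_a}{w_a}+\frac g{2n},\qquad v^{a,b}=v^a+\delta^3e_b,\qquad a,b\in[k].$$
They satisfy its hypotheses. We attach the same superscripts to the projections $y$ and the outputs $\tilde y$. Also partition $\mathbb R^k$ into cubes of side $\delta$, using a uniformly random translation of the grid.

We need two properties of these random choices:

(a) For all $a,i,i'$, if $|y^a_i-y^a_{i'}|\le\delta^3$, then $\|p_i-p_{i'}\|_\infty\le\delta^2$.

(b) No $p_i$ is within distance $3\delta^2$ of a grid hyperplane.

If $|p_i(b)-p_{i'}(b)|>\delta^2$, then $y_i^a-y_{i'}^a$ is affine in $g_b$ with slope larger than $\delta^2/(2n)$ in absolute value. It lies in $[-\delta^3,\delta^3]$ with probability at most $4n\delta$. Thus (a) fails with probability at most $4\kappa^3\delta$. Property (b) fails with probability at most $6\kappa\delta$. Including all estimation steps, the total failure probability is at most $(1+\kappa^2+4\kappa^3+6\kappa)\delta<0.01$. Assume from now on that nothing fails.

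Fix $a$, and rank the agents by decreasing $y^a_i$, breaking ties arbitrarily. For each rank $j$ with $\tilde y^a_j\ge2/s$, form the estimate
$$\tilde p^{\,a,j}(b)=\big(\tilde y^{a,b}_j-\tilde y^a_j\big)/\delta^3,\qquad b\in[k].$$
Let $i$ be the agent of rank $j$. We claim that
$$\big|y^{a,b}_{(j)}-y^a_i-\delta^3p_i(b)\big|\le\delta^5. \tag{2}$$
Consider an agent $i'$ of rank at most $j$. Either $y^a_{i'}>y^a_i+\delta^3$, or (a) gives $p_{i'}(b)\ge p_i(b)-\delta^2$. In both cases,
$$y^{a,b}_{i'}\ge y^a_i+\delta^3p_i(b)-\delta^5 .$$
Likewise, an agent $i'$ of rank at least $j$ has either $y^a_{i'}<y^a_i-\delta^3$ or $p_{i'}(b)\le p_i(b)+\delta^2$. In both cases,
$$y^{a,b}_{i'}\le y^a_i+\delta^3p_i(b)+\delta^5 .$$
This proves (2).

Since $\tilde y_j^a\ge 2/s$, we have $y^{a,b}_{(j)}\ge y^a_{(j)}>1/s$. Lemma 1 and (2) therefore give $\|\tilde p^{\,a,j}-p_i\|_\infty\le3\delta^2$. By (b), the estimate lies in the same cube as $p_i$.

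For a cube $\Gamma$, let $h_\Gamma$ be the maximum over $a$ of the number of estimates $\tilde p^{\,a,j}$ in $\Gamma$. For fixed $a$, these estimates belong to distinct agents. Hence $\Gamma$ contains at least $h_\Gamma$ agents. If $h_\Gamma>0$, output $h_\Gamma$ copies of any probability vector in the closure of $\Gamma$, and associate them with $h_\Gamma$ distinct agents in $\Gamma$. This proves (i).

Now suppose that $p_i(a)>4w_a/s$ for some $i$ and $a$. Since $w_a/s\ge1/\kappa\ge\delta$, every agent $i'$ in the cube of $p_i$ has $y^a_{i'}\ge3/s$. All these agents are estimated through bin $a$, so all of them are among the first $h$. Consequently $p_i(a)\le4w_a/s$ for all $i>h$ and all $a$, and
$$\sum_a\max_{i>h}p_i(a)\le4\sum_a\min\{1,\lambda_a/s\}+\frac8s\le12s .$$
This proves (ii). ∎

## V. APPROXIMATION OF THE LIKELIHOOD RATIO

We now replace the unrecovered agents by their average. Write $\operatorname{Sym}(v_1,\dots,v_m)$ for the average of $v_{\pi(1)}\otimes\dots\otimes v_{\pi(m)}$ over all permutations $\pi$. The next lemma is a form of the permanent estimate of Han and Niles-Weed [8]. We include the short proof.

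**Lemma 2.** *Let $1\le m\le n$ and $v_1,\dots,v_m\in\mathbb R^k$. If $W=\sum_iv_iv_i^\top$ satisfies $\|W\|\le1+1/n$, then*
$$\|\operatorname{Sym}(v_1,\dots,v_m)\|^2\le e^2\,m^{-m}(n+1)^{\operatorname{tr}W}.$$

*Proof.* Let $\xi$ be a standard complex Gaussian vector in $\mathbb C^k$. By Wick's formula and the inequality of arithmetic and geometric means,
$$\|\operatorname{Sym}(v_1,\dots,v_m)\|^2=\frac{\operatorname{per}(\langle v_i,v_j\rangle)}{m!}=\frac{\mathbb E\prod_i|\langle v_i,\xi\rangle|^2}{m!}\le\frac{\mathbb E[(\xi^*W\xi)^m]}{m^m\,m!}.$$
Let $b_j$ be the eigenvalues of $W$, and put $x_0=n/(n+1)$ and $t=x_0^2$. Then $tb_j\le x_0$, and
$$\frac{\mathbb E[(\xi^*W\xi)^m]}{m!}\le t^{-m}\,\mathbb E\big[e^{t\xi^*W\xi}\big]=t^{-m}\prod_j\frac1{1-tb_j}.$$
We have $t^{-m}\le e^2$. By convexity, $-\log(1-x)\le(x/x_0)\log(n+1)$ on $[0,x_0]$. The $j$-th factor is therefore at most $(n+1)^{b_j}$. ∎

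Eigenvalues close to one correspond to nearly conserved quantities, and an expansion in these directions need not decay quickly. We therefore keep all degrees in these few directions, and truncate the degree only in the others.

**Theorem 2.** *Suppose that the conclusions of Theorem 1 hold. For $\eta\in(0,1)$, put*
$$B=e^3(n+1)^{24s},\qquad\ell=\lceil\log_2(B/\eta)\rceil,\qquad D=(n+1)^{60s}(\kappa+1)^\ell .$$
*In time $\mathrm{poly}(D)$, one can construct a reference model $Q$ and a map $\phi:[k]^n\to\mathbb R^d$ with $d\le D$, such that:*

*(i) the coordinates of $\phi$ are orthonormal in $L^2(Q)$ and can be evaluated in time $\mathrm{poly}(D)$;*

*(ii) there is a probability density $f$ with respect to $Q$, under which $\operatorname{hist}(z)$ has law $P$, and a vector $c^*\in\mathbb R^d$, such that*
$$\|c^*\|\le\|f\|_{L^2(Q)}\le B,\qquad\|f-\langle c^*,\phi\rangle\|_{L^2(Q)}\le\eta .$$

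*Proof.* For each coordinate $i$, we choose a distribution $q_i$ and a subspace $V_i\subseteq\mathbb R^k$. Let $T_i$ be the linear map that is the identity on $V_i$ and multiplication by two on $V_i^\perp$.

*Recovered agents.* For $i\le h$, let
$$q_i(a)=\frac{\hat p_i(a)+\delta}{1+k\delta},\qquad V_i=\operatorname{span}(\sqrt{q_i}).$$
The vector $p_i/\sqrt{q_i}$ has inner product one with the unit vector $\sqrt{q_i}$. Its squared norm is at most $1+k\delta$, because $p_i\le(1+k\delta)q_i$. Hence
$$\prod_{i\le h}\big\|T_i(p_i/\sqrt{q_i})\big\|^2\le(1+4k\delta)^n\le e. \tag{3}$$

*Remaining agents.* Let $m=n-h$. If $m=0$, this step and the corresponding tensor factor below are omitted. The quantities
$$\mu=\sum_{i>h}p_i,\qquad C'=\sum_{i>h}p_ip_i^\top$$
are estimated entrywise within $3n\delta\le1/k$ by
$$\hat\mu=\hat\lambda-\sum_{i\le h}\hat p_i,\qquad\hat C'=\hat C-\sum_{i\le h}\hat p_i\hat p_i^\top .$$
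Put $\nu_a=\hat\mu_a+2/k$. Then $\nu_a\ge\mu_a+1/k$. Since the entries of $\hat\lambda$ sum to $n$, those of $\nu$ sum to $m+2$. For all $i>h$, let $q_i=\nu/(m+2)$ and $u_i=p_i/\sqrt\nu$. All entries of all $q_i$ are at least $\delta/2$.

Consider the matrix
$$A=\sum_{i>h}u_iu_i^\top=\operatorname{diag}(\nu)^{-1/2}\,C'\operatorname{diag}(\nu)^{-1/2}.$$
Since $p_ip_i^\top\preceq\operatorname{diag}(p_i)$, we have $0\preceq A\preceq I$. Theorem 1(ii) gives
$$\operatorname{tr}A=\sum_a\frac{\sum_{i>h}p_i(a)^2}{\nu_a}\le\sum_a\max_{i>h}p_i(a)\le12s. \tag{4}$$

Define $\hat A$ in the same way from $\hat C'$. Then $\|\hat A-A\|\le\zeta:=3nk^2\delta\le3\kappa^{-8}$. Let $V$ be the span of the eigenvectors of $\hat A$ with eigenvalue greater than $1/4$. By Weyl's inequality, $A$ has at least $\dim V$ eigenvalues greater than $1/5$. Thus (4) gives $\dim V\le60s$.

Set $V_i=V$ for all $i>h$, and write $T$ for the common map $T_i$. By the choice of $V$, we have $T\hat AT\preceq(1+\zeta)I$. It follows that
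$$\|TAT\|\le1+5\zeta\le1+1/n,\qquad\operatorname{tr}(TAT)\le48s .$$
Lemma 2 and the bound $(1+2/m)^m\le e^2$ yield
$$(m+2)^m\,\|\operatorname{Sym}(Tu_{h+1},\dots,Tu_n)\|^2\le e^4(n+1)^{48s}. \tag{5}$$

*The density.* Draw $Z\sim p_1\otimes\dots\otimes p_n$, and permute its last $m$ coordinates uniformly at random. This leaves the histogram unchanged. Let $f$ be the density of the result with respect to $Q=\bigotimes_iq_i$. Multiplication by $\sqrt Q$ is an isometry from $L^2(Q)$ to $(\mathbb R^k)^{\otimes n}$, and it maps $f$ to
$$F=\Big(\bigotimes_{i\le h}\frac{p_i}{\sqrt{q_i}}\Big)\otimes(m+2)^{m/2}\operatorname{Sym}(u_{h+1},\dots,u_n).$$

For each coordinate, choose an orthonormal basis adapted to $V_i\oplus V_i^\perp$, using the same basis for all $i>h$. Define the level of a product basis tensor to be the number of its factors that lie in the spaces $V_i^\perp$. Let $F_j$ be the component of $F$ of level $j$. The map $\bigotimes_iT_i$ multiplies $F_j$ by $2^j$, so (3) and (5) give
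$$\sum_j4^j\|F_j\|^2\le B^2 .$$
In particular, $\|F\|\le B$ and $\|\sum_{j>\ell}F_j\|\le2^{-\ell}B\le\eta$.

*The features.* Each $F_j$ is invariant under permutations of the last $m$ coordinates. Group the product basis tensors of level at most $\ell$ into orbits under these permutations. The normalized orbit sums are orthonormal, and their span contains $\sum_{j\le\ell}F_j$. Divide them by $\sqrt Q$ to obtain the coordinates of $\phi$. Taking $c^*$ to be the coefficient vector of $\sum_{j\le\ell}F_j$ proves (ii).

An orbit is determined by two pieces of data. The first is a list of at most $\ell$ factors from the spaces $V_i^\perp$, each described by a coordinate and a basis vector. The second is the multiplicity of each basis vector of $V$ among the last $m$ factors. Hence there are at most $(\kappa+1)^\ell(n+1)^{60s}=D$ orbits.

An orbit sum can be evaluated at $z$ by dynamic programming over the last $m$ coordinates. The state records how many copies of each required basis vector have been used. There are at most $2^\ell(n+1)^{60s}\le D$ states, which proves (i). ∎

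## VI. LEARNING ALGORITHM

The features depend on which agent produced which ball, and this is not observed. We impute the assignment under the reference model. We then fit the likelihood ratio by least squares, using the objective of [10].

**Theorem 3.** *Under Assumption 1, $P$ can be learned to any error $\varepsilon\in(0,1)$ in time*
$$\exp\big(O(s\log^2\kappa+\log(1/\varepsilon)\log\kappa)\big).$$

*Proof.* Apply Theorems 1 and 2 with $\eta=\varepsilon/400$, and condition on their success. The likelihood ratio $\rho=P/R$ satisfies
$$\rho(x)=\mathbb E_Q[f(z)\mid\operatorname{hist}(z)=x],\qquad\|\rho\|_{L^2(R)}\le B .$$
We first assume that $Q(\cdot\mid x)$ can be sampled exactly, and remove this assumption at the end.

*Observable features.* Let $M=\lceil B^2/\eta^2\rceil$. Given $x$, draw $z^1,\dots,z^M$ independently from $Q(\cdot\mid x)$, and put
$$\omega=(x,z^1,\dots,z^M),\qquad\psi(\omega)=\frac1M\sum_{j=1}^M\phi(z^j).$$
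Let $\mathbf P$ and $\mathbf R$ be the laws of $\omega$ when $x\sim P$ and $x\sim R$, respectively. We can sample from both, and $d\mathbf P/d\mathbf R=\rho(x)$.

Given $x$, the variable $\langle c^*,\psi\rangle$ has mean $\mathbb E_Q[\langle c^*,\phi\rangle\mid x]$ and variance at most $\mathbb E_Q[\langle c^*,\phi\rangle^2\mid x]/M$. Conditional expectation is a contraction in $L^2$, so
$$\mathbb E_{\mathbf R}\big[(\langle c^*,\psi\rangle-\rho)^2\big]\le\eta^2+B^2/M\le2\eta^2. \tag{6}$$

Let $\Lambda=B\sqrt D/\eta$, let $\mathcal G$ be the event $\|\psi\|\le\Lambda$, and put $\bar\psi=\psi\mathbf 1_{\mathcal G}$. Each $z^j$ has law $Q$ under $\mathbf R$, so $\mathbb E_{\mathbf R}\|\psi\|^2\le D$. The Cauchy–Schwarz and Markov inequalities give
$$\mathbf P(\mathcal G^c)\le B\,\mathbf R(\mathcal G^c)^{1/2}\le B\sqrt D/\Lambda=\eta. \tag{7}$$

*Regression.* Let $\Sigma=\mathbb E_{\mathbf R}[\bar\psi\bar\psi^\top]$ and $b=\mathbb E_{\mathbf P}[\bar\psi]$. Since $\bar\psi$ vanishes outside $\mathcal G$,
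$$c^\top\Sigma c-2\langle b,c\rangle=\mathbb E_{\mathbf R}\big[(\langle c,\bar\psi\rangle-\rho\mathbf 1_{\mathcal G})^2\big]-\mathbb E_{\mathbf R}\big[\rho^2\mathbf 1_{\mathcal G}\big]. \tag{8}$$
Estimate $\Sigma$ and $b$ by empirical means $\hat\Sigma$ and $\hat b$, using $J=\lceil(100B^2\Lambda^2/\eta^2)^2\rceil$ samples each. On the ball $\|c\|\le B$, this changes the left side of (8) by at most
$$B^2\|\hat\Sigma-\Sigma\|_F+2B\|\hat b-b\| ,$$
where $\|\cdot\|_F$ is the Frobenius norm. The expectation of this bound is at most $3B^2\Lambda^2/\sqrt J\le0.03\eta^2$. It is therefore at most $\eta^2$ with probability at least $0.97$.

Let $\hat c$ minimize the empirical objective over the ball to within $\eta^2$. This is a convex quadratic problem. By (6) and (8),
$$\mathbb E_{\mathbf R}\big[(\langle\hat c,\bar\psi\rangle-\rho\mathbf 1_{\mathcal G})^2\big]\le5\eta^2 .$$
Define $\hat\rho(\omega)=\max\{\langle\hat c,\bar\psi(\omega)\rangle,0\}\in[0,B\Lambda]$. Taking the positive part cannot increase the distance to $\rho\mathbf 1_{\mathcal G}$. With (7), we obtain
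$$\mathbb E_{\mathbf R}|\hat\rho-\rho|\le\sqrt5\,\eta+\eta\le4\eta. \tag{9}$$

*Sampler.* Draw $\omega\sim\mathbf R$ and accept its histogram with probability $\hat\rho(\omega)/(B\Lambda)$. An accepted histogram has law proportional to $\tilde P(x)=R(x)\,\mathbb E[\hat\rho\mid x]$. By (9), $\|\tilde P-P\|_1\le4\eta$. The normalized law is therefore within total variation distance $4\eta$ of $P$.

Each trial succeeds with probability at least $1/(2B\Lambda)$. Stopping after $K=\lceil2B\Lambda\log(1/\eta)\rceil$ trials, with an arbitrary output, adds at most $\eta$ to the error.

*Evaluator.* Given $x$, use Proposition 2(i) to compute an estimate $\hat R(x)\in[0,1]$ with relative error $\eta$ and failure probability $\eta/(k^nB\Lambda)$. Independently complete $x$ to $\omega$, and return $E(x)=\hat R(x)\hat\rho(\omega)$. There are at most $k^n$ histograms, so (9) gives
$$\sum_x\mathbb E|E(x)-P(x)|\le4\eta+\eta(1+4\eta)+\eta\le7\eta. \tag{10}$$

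*Approximate imputation.* Now use Proposition 2(ii) for every draw from $Q(\cdot\mid x)$, with accuracy
$$\gamma=\frac{\eta}{100M(J+K)B\Lambda}.$$
Couple each approximate draw with an exact one. This has three effects.

- The $2JM$ draws used in the regression all agree with the exact ones, except with probability at most $0.01$.
- The law of the sampler changes by at most $KM\gamma\le\eta$. Its total error is at most $6\eta\le\varepsilon$.
- Since $\sum_x\mathbb E[\hat R(x)]\le3$, the sum in (10) increases by at most $3M\gamma B\Lambda\le\eta$.

Finally, draw the random seed of the evaluator once and use it for every $x$. By Markov's inequality, the resulting deterministic evaluator has error at most $\varepsilon$, except with probability $8\eta/\varepsilon=0.02$.

The total failure probability is at most $0.01+0.03+0.01+0.02<0.1$. Since $D\ge\max\{\kappa,B/\eta\}$, every step after Theorem 1 takes time $\mathrm{poly}(D)$. We abort any run that exceeds this bound. The claim follows from $\log D=O(s\log^2\kappa+\log(1/\varepsilon)\log\kappa)$. ∎

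**Corollary 1.** *Every PMD with $n$ agents and $k$ bins can be learned to error $\varepsilon$ in time*
$$\exp\big(O(\sqrt n\log^2(nk)+\log(1/\varepsilon)\log(nk))\big).$$
*For $\varepsilon\ge1/\mathrm{poly}(k)$, this is $\exp(O(\sqrt k\log^2k))$ when $n=O(k)$, and $\exp(O(k^{1-c/2}\log^2k))$ when $n\le k^{2-c}$.*

*Proof.* Apply Theorem 3 with $s=\lceil\sqrt n\rceil$. ∎

## VII. CONCLUSION

We have shown that arbitrary Poisson multinomial distributions can be learned in time $\exp(\tilde O(\sqrt n))$. This rules out an exponential lower bound in the number of bins whenever $n\le k^{2-c}$. The ring scenario shows that methods based only on moments need degree $\Omega(\sqrt n)$, but it is not a lower bound for general algorithms.

The question of [6], whether $\mathrm{poly}(k,1/\varepsilon)$ time suffices, is not resolved here. Our bound gives no worst-case improvement over [5] for $n\ge k^2$. The hypothesis is not itself a PMD, and the number of samples is subexponential rather than polynomial. Removing any of these limitations would be a natural next step.
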